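\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\diff}{{\,\mathrm{d}}}
\DeclareMathOperator{\cov}{Cov}

\newtheorem{theorem}{Theorem}
\newdefinition{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{Optimal Mixing Rates from Physical Dependence for Markov Arrays with Regular Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

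\begin{abstract}
Triangular arrays are considered whose rows are Markov chains of order $d$, and whose $2d$-dimensional marginal densities have partial derivatives bounded in $L^1$. If the tail sums of the $L^1$ physical dependence measure are $O(k^{-b})$, the $\beta$-mixing coefficients are shown to be $O(k^{-bd/(2d-1)})$. Stationary chains are constructed for which the exponent $d/(2d-1)$ cannot be improved, even for strong mixing. For geometric rates, the optimal exponent in this class is $1/2$, as in the bound of Heinrichs (2026). If the conditional densities are regular as well, it is $1$ in both cases.
\end{abstract}

\end{frontmatter}

%% ====================
\section{Introduction} \label{sec:intro}
%% ====================

Limit theorems for time series are commonly stated either under a mixing condition \citep{rosenblatt1956,volkonskii1959} or in terms of the physical dependence measure \citep{wu2005}. The latter is often easy to compute from a model equation, whereas mixing conditions are preserved by arbitrary measurable transformations of the observations. Since most results require a rate of decay, it matters how much of the rate is lost when one notion is converted into the other. The passage from mixing to physical dependence is studied by \cite{hill2025}, and the role of the chosen representation by \cite{doukhan2026}. The opposite passage requires some regularity of the distributions \citep{andrews1984}.

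Two general tools are available for this purpose. For Markov chains, Wasserstein bounds can be turned into total variation bounds, if the transition law depends regularly on the starting point \citep{madras2010,qin2022}. Without such a condition, the total variation distance of two densities with integrable derivatives is still bounded by a multiple of the square root of their Wasserstein distance \citep[see][and the references therein]{bogachev2016}.

Along the second route, \cite{heinrichs2026} recently stated the bound
\begin{equation}\label{eq:source}
	\beta(k) \le C\sqrt{D\Theta_k},
\end{equation}
where $\Theta_k$ is the tail sum of the physical dependence measure, and $D$ controls the $L^1$-norms of the derivatives of marginal and conditional densities. This bound needs a further restriction (see Example \ref{ex:gauss}), but it does hold for Markov chains of finite order $d$. In the following, we determine how far it can be improved for this class. The largest $\gamma$, such that $\Theta_k=O(\theta_k)$ always implies $\beta(k)=O(\theta_k^\gamma)$, turns out to be as follows.
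\begin{center}
\begin{tabular}{lcc}
	\toprule
	Regularity (Assumption \ref{assump:density}) & $\theta_k=k^{-b}$ & $\theta_k=\rho^k$ \\
	\midrule
	marginal densities & $d/(2d-1)$ & $1/2$ \\
	marginal and conditional densities & $1$ & $1$ \\
	\bottomrule
\end{tabular}
\end{center}
The main contribution is the upper left entry. At polynomial rates, nothing is lost for chains of order one, the exponents for the next orders are $2/3, 3/5, 4/7,\dots$, and the square root appears only in the limit $d\to\infty$.

%% ====================
\section{Main Results} \label{sec:main}
%% ====================

We work in the setting of \cite{zhou2009} and \cite{heinrichs2026}. Let $\eps_i,\eps_i^*$, $i\in\Z$, be i.i.d. random variables. We write $\Fc_i=(\eps_k)_{k\le i}$, and $\Fc_i^*$ for the same sequence with $\eps_0^*$ in place of $\eps_0$. For an array $X_{i,n}=G(i/n,\Fc_i)$, $1\le i\le n$, with a measurable filter $G$ and $\sup_t\ex|G(t,\Fc_0)|<\infty$, the \textit{physical dependence measure} and its tail sums are
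\begin{equation*}
	\delta_1(G,h)=\sup_{t\in[0,1]}\ex\big|G(t,\Fc_h)-G(t,\Fc_h^*)\big|,
	\qquad \Theta_k=\sum_{h=k}^\infty\delta_1(G,h).
\end{equation*}
Stationary sequences correspond to filters that do not depend on $t$.

For $\sigma$-algebras $\Gc$ and $\Hc$, let $\alpha(\Gc,\Hc)$ be the supremum of $|\pr(A\cap B)-\pr(A)\pr(B)|$ over $A\in\Gc$ and $B\in\Hc$. Let $\beta(\Gc,\Hc)$ be the total variation distance between the joint law and the product of the marginal laws, where $\dtv(P,Q)=\sup_A|P(A)-Q(A)|$. Equivalently,
\begin{equation*}
	\beta(\Gc,\Hc)=\ex\big[\dtv(\pr_{\Hc|\Gc},\pr_\Hc)\big].
\end{equation*}
The \textit{mixing coefficients} $\alpha(k)$ and $\beta(k)$ are the suprema of these quantities over $n$ and $j$, for $\Gc=\sigma(X_{i,n}:i\le j)$ and $\Hc=\sigma(X_{i,n}:i\ge j+k)$. We have $2\alpha(k)\le\beta(k)$, and $\alpha(\Gc,\Hc)$ bounds the covariance of a $\Gc$-measurable and an $\Hc$-measurable variable with values in $[0,1]$ \citep[see, e.\,g.,][]{doukhan1994}.

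We call a Lebesgue density $f$ on $\R^\nu$ \textit{$D$-regular}, if it has weak partial derivatives with $\|\partial_m f\|_1\le D$ for all $m\le\nu$. Regularity and $\Theta_1<\infty$ alone do not imply $\beta$-mixing, as the following instance of the classical theory of Gaussian sequences shows \citep[Chapter IV]{ibragimov1978}.

\begin{example}\label{ex:gauss}
	Let $X_i=\eps_i+\sum_{s\ge1}4^{-s}\eps_{i-32^s}$ with standard normal innovations, so that $\Theta_1<\infty$. The modulus of the transfer function lies in $[2/3,4/3]$, hence all covariance matrices have their eigenvalues in $[4/9,16/9]$. The diagonal entries of all marginal and conditional precision matrices are therefore at most $9/4$, and the corresponding densities are $\tfrac32$-regular.

	Fix $k$, and let $N=32^s\to\infty$. The statistic $N^{-1}\sum_{i=k}^N X_{i-N}X_i$ has mean at least $4^{-s}(1-k/N)$ under the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$, and mean zero under the product law. Under both laws, its variance is $O(1/N)=o(16^{-s})$. By Chebyshev's inequality, $\beta(k)=1$.
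\end{example}

This sequence satisfies the assumptions of Theorem 1 of \cite{heinrichs2026}, but not \eqref{eq:source}. The reason is that the proof of Proposition 2 in that paper yields the metric with weights $1/w_m$ rather than $w_m$. The difference is harmless if only boundedly many coordinates of the future are relevant, which is the case for Markov chains.

\begin{assumption}\label{assump:markov}
	The array $X_{i,n}=G(i/n,\Fc_i)$ satisfies $\Theta_1<\infty$. For some $d\in\N$, each row is a (not necessarily homogeneous) Markov chain of order $d$, i.\,e., the law of an entry given the preceding ones depends only on the last $d$ of them.
\end{assumption}

\begin{assumption}\label{assump:density}
	Let $D>0$ be a constant.
	\begin{enumerate}
		\item Every vector of at most $2d$ consecutive entries of a row has a $D$-regular density.
		\item Every vector of at most $d$ consecutive entries of a row almost surely has a $D$-regular conditional density, given all preceding entries.
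	\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:upper}
	Let Assumption \ref{assump:markov} and part 1 of Assumption \ref{assump:density} hold.
	\begin{enumerate}
		\item[(a)] For all $k\in\N$, $\beta(k)\le C\sqrt{D\Theta_k}$, where $C$ depends only on $d$.
		\item[(b)] If $\Theta_k\le Ak^{-b}$ for some $A,b>0$ and all $k\in\N$, then
		\begin{equation*}
			\beta(k)\le C\,k^{-bd/(2d-1)},
		\end{equation*}
		where $C$ depends only on $A$, $b$, $d$ and $D$.
		\item[(c)] Let part 2 of Assumption \ref{assump:density} hold as well. If $\Theta_k\le\theta_k$, where $0<\theta_k\le R\theta_{k+1}$ for some $R\ge1$ and all $k\in\N$, then $\beta(k)\le C\theta_k$, where $C$ depends only on $d$, $D$, $R$ and $\theta_1$.
	\end{enumerate}
\end{theorem}

None of the three exponents can be increased, not even for stationary sequences and with $\alpha(k)$ in place of $\beta(k)$.

\begin{theorem}\label{thm:lower}
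	Let $b>0$, and let $(e_k)_{k\in\N}$ be any positive sequence tending to zero. In each of the following cases, there are a centered stationary sequence $X_i=G(\Fc_i)$ with the stated properties and a constant $D$, such that the density of $(X_1,\dots,X_\nu)$ is $D$-regular for every $\nu\in\N$.
	\begin{enumerate}
		\item[(a)] Let $0<\rho<r<\sqrt\rho$. The sequence is a bounded Markov chain of order $1$ with $\Theta_k=O(\rho^k)$ and $\alpha(k)\ge(1-r)r^{k+1}$ for all $k$.
		\item[(b)] Let $d\ge2$. The sequence is a bounded Markov chain of order $d$ with $\Theta_k=O(k^{-b})$ and
		\begin{equation*}
			\alpha(k)\ge e_k\,k^{-bd/(2d-1)}\quad\text{for infinitely many }k.
		\end{equation*}
		\item[(c)] The sequence is a Markov chain of order $1$ with $\Theta_k=O(k^{-b})$ and $\alpha(k)\ge e_kk^{-b}$ for infinitely many $k$. The conditional densities of $(X_1,\dots,X_\nu)$ given $(X_i)_{i\le0}$ are almost surely $D$-regular, too.
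	\end{enumerate}
\end{theorem}

A chain of order $1$ is also of order $d$, and Theorem \ref{thm:lower}(c) covers the case $d=1$ of Theorem \ref{thm:upper}(b). The only remaining lower bound in the table comes from the Gaussian AR(1) process with coefficient $\rho\in(0,1)$, which satisfies both assumptions, $\Theta_k=O(\rho^k)$ and $\alpha(k)\ge\arcsin(\rho^k)/(2\pi)$.

As a consequence, for chains of order $d$ with regular marginal densities, $\Theta_k=O(k^{-b})$ guarantees summable mixing coefficients if $b>2-1/d$, and does not if $b<2-1/d$. The bound \eqref{eq:source} would require $b>2$.

\begin{remark}\label{rem:uniform}
	The constants in Theorem \ref{thm:upper} are uniform over the class. In this uniform sense, the factor $e_k$ can be removed. The proof of Theorem \ref{thm:lower} gives, for every large $k$, a stationary chain of order $d$ with $\alpha(k)\ge ck^{-bd/(2d-1)}$, where $c>0$, $A$ and $D$ do not depend on $k$.

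	The two parts of Assumption \ref{assump:density} follow from the two parts of Assumption 2 of \cite{heinrichs2026}, with the constant divided by $\min_{m\le2d}w_m$. (The first entry of a row is left out there, which is immaterial for stationary sequences.) Conversely, our examples satisfy the first part of that assumption for all admissible weights, and the example in (c) satisfies both parts.
\end{remark}

%% ====================
\section{Auxiliary Results} \label{sec:aux}
%% ====================

In this section, $C$ denotes constants that depend only on $d$. We equip $\R^d$ with the $\ell^1$-norm $|\cdot|$. For non-negative functions $u$ and $v$ with equal finite integrals, $W_1(u,v)$ denotes the minimum of $\int|x-y|\diff\pi$ over all measures $\pi$ with marginal densities $u$ and $v$. For $f$ in the Sobolev space $W^{1,1}(\R^d)$, let $V_B(f)=\sum_{m=1}^d\int_B|\partial_mf|$ and $V(f)=V_{\R^d}(f)$.

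We use two standard facts. First, if $f_B$ denotes the mean of $f$ over a cube $B$, the Sobolev--Poincar\'e inequality states that
\begin{equation}\label{eq:sobolev}
	\|f-f_B\|_{L^{d/(d-1)}(B)}\le C\,V_B(f),
\end{equation}
regardless of the size of $B$, with the $L^\infty$-norm for $d=1$ \citep[see Sections 5.6 and 5.8 of][]{evans1998}. Second, for every $\ell>0$ there is a partition of $\R^d$ into cubes $B$ of side length $\ell$, such that
\begin{equation}\label{eq:grid}
	\sum_B\Big|\int_B(u-v)\Big|\le\frac{2}{\ell}W_1(u,v).
\end{equation}
Indeed, the sum is at most twice the $\pi$-measure of the pairs $(x,y)$ lying in different cubes, and a uniformly shifted grid separates $x$ and $y$ with probability at most $|x-y|/\ell$.

The first proposition is the known inequality of Hardy--Landau--Littlewood type behind \eqref{eq:source}, see \cite{bogachev2016}. We include its short proof.

\begin{proposition}[Interpolation]\label{prop:hll}
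	For probability densities $p,q\in W^{1,1}(\R^d)$,
	\[
		\|p-q\|_1^2\le C\,V(p-q)\,W_1(p,q).
	\]
\end{proposition}

\begin{proof}
	Let $f=p-q$. By H\"older's inequality, \eqref{eq:sobolev} and \eqref{eq:grid},
	\[
		\|f\|_1\le\sum_B\int_B|f-f_B|+\sum_B\Big|\int_Bf\Big|\le C\ell\,V(f)+\frac2\ell W_1(p,q),
	\]
	and it remains to minimize over $\ell$.
\end{proof}

The dimension enters through the next estimate, which improves on the first for parts of small mass. For the uniform reference measure, related dimension-dependent inequalities are due to \cite{cinti2016}. Here, the reference density need not be bounded from above or below.

\begin{proposition}[Interpolation for small mass]\label{prop:small}
	Let $u,p\in W^{1,1}(\R^d)$ with $0\le u\le p$, $\int p=1$ and $\int u=\eta$. Then, with $0/0=0$,
	\[
		\int\frac{u^2}{p}\le2\eta^2+C\eta^{1/(2d)}\sqrt{\big(V(u)+V(p)\big)\,W_1(u,\eta p)}.
	\]
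\end{proposition}

\begin{proof}
	Take the partition from \eqref{eq:grid} for $v=\eta p$. On a cube with $u_B>2\eta p_B$, we have $\int_Bu^2/p\le\int_Bu\le2\int_B(u-\eta p)$. Together, these cubes contribute at most $4W_1(u,\eta p)/\ell$.

	Now let $u_B\le2\eta p_B$ and $p_B>0$, and set $\Delta=|u-u_B|+|p-p_B|$. Since $u/p\le1$,
	\[
		\frac up\,p_B=u+\frac up(p_B-p)\le u_B+\Delta,
	\]
	so that $u^2/p\le2\eta u+\Delta u/p_B$. At points with $u>2p_B$, we also have $u^2/p\le u\le2(u-u_B)\le2\Delta$, because $u_B\le p_B$. Hence, on all of $B$,
	\[
		\frac{u^2}{p}\le2\eta u+\Delta\min\Big\{2,\frac{u}{p_B}\Big\}.
	\]
	Moreover, $\int_B\min\{2,u/p_B\}^d\le2^{d-1}\ell^du_B/p_B\le(2\ell)^d\eta$. By H\"older's inequality and \eqref{eq:sobolev},
	\[
		\int_B\frac{u^2}{p}\le2\eta\int_Bu+C\ell\eta^{1/d}\big(V_B(u)+V_B(p)\big).
	\]
	Summing over all cubes gives
	\[
		\int\frac{u^2}{p}\le2\eta^2+C\ell\eta^{1/d}\big(V(u)+V(p)\big)+\frac4\ell W_1(u,\eta p),
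	\]
	and the claim follows by minimizing over $\ell$.
\end{proof}

Next, we construct the building block for Theorem \ref{thm:lower}(b). It is a chain on $[0,1]$ that remains in a set of measure $\omega$ for about $N$ steps, once $d$ consecutive values lie in this set. The trap has stationary probability about $\omega^d$, while the derivatives of the densities have $L^1$-norm of order $\omega^{d-1}$. We can therefore afford to split the set into $M\approx\omega^{1-d}$ equally spaced pieces. Being trapped then moves an observation by only about $1/M$, so that $\alpha(N)$ is of order $\omega^d$ and $\Theta_N$ of order $\omega^{2d-1}$.

In order to superimpose infinitely many traps later on, we build them from trigonometric polynomials, which are always taken to have period $1$. A star indicates that $\eps_0$ is replaced by $\eps_0^*$. In all constructions, $\eps_i$ consists of at most countably many independent components, which may be generated from a single uniform variable.

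\begin{proposition}[A single trap]\label{prop:trap}
	Let $N\ge d\ge2$ and $m_0\ge1$ be integers, and let $0<\omega\le1/64$ with $\omega^{m_0}\le\omega^d/N$. There exist a trigonometric polynomial $\chi$ with values in $(0,1)$, probability densities $g_z$ on $[0,1]$, $z\in\{0,1\}^{d+1}$, that are trigonometric polynomials of degree at most $(d+1)\deg\chi$, and a stationary sequence $H_i=H(\Fc_i)$ in $\{0,1\}^{d+1}$, with the following properties. Let $(Z_i)_{i\in\Z}$ be conditionally independent given $(H_i)_{i\in\Z}$, with densities $g_{H_i}$.
	\begin{enumerate}
		\item For a trigonometric polynomial $K$, the density of $(Z_1,\dots,Z_\nu)$ on $[0,1]^\nu$ is $p_\nu(x)=\prod_{i=d+1}^\nu K(x_{i-d},\dots,x_i)$, and $\int_{[0,1]^\nu}|\partial_mp_\nu|\le16(d+1)\omega^{d-1}$ for all $m\le\nu$.
		\item For $k\ge m_0$, $\sum_{h\ge k}\pr(H_h\ne H_h^*)\le C_0\,\omega^de^{-k/(2N)}$, where $C_0$ depends only on $m_0$.
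		\item $\cov\big(\prod_{i=1-d}^0\chi(Z_i),\prod_{i=N}^{N+d-1}\chi(Z_i)\big)\ge\omega^d/32$.
	\end{enumerate}
\end{proposition}

\begin{proof}
	Let $\eps_i=(a_i,c_i,v_i)$, where $a_i$ and $c_i$ are Bernoulli variables with means $\omega$ and $1-1/N$, and $v_i$ is uniform on $[0,1]$. We start with the binary recursion
	\begin{equation}\label{eq:binary}
		\xi_i=\begin{cases}\xi_{i-d}&\text{if }c_i\,\xi_{i-1}\cdots\xi_{i-d+1}=1,\\ a_i&\text{otherwise.}\end{cases}
	\end{equation}
	If $a_i=c_i=0$, then $\xi_i=0$, and after a zero all values are determined by the subsequent innovations. Thus \eqref{eq:binary} has a unique stationary solution, and $\xi_i$ is a function of $\Fc_i$. Any $d$ consecutive values are i.i.d. Bernoulli variables with mean $\omega$, since the recursion preserves this law. The indicator $\tau_i=\xi_{i-d+1}\cdots\xi_i$ of the trap satisfies $\tau_i=\tau_{i-1}$ whenever $c_i=1$. Hence,
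	\begin{equation}\label{eq:switch}
		\pr(\tau_i\ne\tau_{i-1})\le\pr(c_i=0,\tau_{i-1}=1)+\pr(c_i=0,\tau_i=1)=\frac{2\omega^d}{N}.
	\end{equation}

	To obtain a smooth version, let $\chi$ be a Fej\'er mean of the indicator of $[0,\omega]$. Then $0<\chi<1$, $\int_0^1\chi=\omega$ and $\int_0^1|\chi'|\le2$, and $\chi$ converges to the indicator in $L^1$ as its order grows. Write $\chi^{[1]}=\chi$ and $\chi^{[0]}=1-\chi$. For $z=(z_0,\dots,z_d)$, define
	\[
		\mu(z)=\int_0^1\prod_{r=0}^d\chi^{[z_r]}(x)\diff x,\qquad g_z(x)=\frac{1}{\mu(z)}\prod_{r=0}^d\chi^{[z_r]}(x).
	\]
	Then $\mu$ is a probability distribution on $\{0,1\}^{d+1}$. Let $\kappa$ be the larger of the two conditional $\mu$-probabilities, given $z_0$, that the coordinates of $z$ are not all equal. It tends to zero with growing order of $\chi$, and we take $\kappa\le1/4$. Define $H_i=(H_{i,0},\dots,H_{i,d})$ by
	\begin{equation}\label{eq:hidden}
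		H_{i,0}=\begin{cases}H_{i-d,d}&\text{if }c_i\prod_{r=1}^{d-1}H_{i-r,r}=1,\\ a_i&\text{otherwise,}\end{cases}
	\end{equation}
	and use $v_i$ to draw the other coordinates from $\mu(\,\cdot\,|z_0=H_{i,0})$, in such a way that they all equal $H_{i,0}$ if $v_i>\kappa$.

	We say that a \textit{reset} occurs at time $i$, if $a_i=c_i=0$ and $v_i>\kappa$. A reset has probability at least $1/(2N)$ and forces $H_i=0$. As before, the values after a zero vector are determined by the subsequent innovations, so that we obtain a stationary sequence $H_i=H(\Fc_i)$. Moreover, $H_i=(\xi_i,\dots,\xi_i)$, if $v_j>\kappa$ for all $j$ from the last time with $a_j=c_j=0$ up to $i$. Therefore,
	\begin{equation}\label{eq:agree}
		\pr\big(H_i\ne(\xi_i,\dots,\xi_i)\big)\to0
	\end{equation}
	with growing order of $\chi$. We choose the order so large that this probability is at most $\omega^d/N$.

	For the first claim, note that the pairs $(H_i,Z_i)$ can be generated successively as follows. Determine $H_{i,0}$ by \eqref{eq:hidden}. Draw $Z_i$ from the density $\chi/\omega$ if $H_{i,0}=1$, and from $(1-\chi)/(1-\omega)$ otherwise. Finally, let $H_{i,1},\dots,H_{i,d}$ be independent Bernoulli variables with mean $\chi(Z_i)$. The coordinate $H_{i-r,r}$ is not used before time $i$. Given $(Z_j)_{j<i}$, the variables $H_{i-r,r}$, $1\le r\le d$, are thus still independent with means $\chi(Z_{i-r})$. Averaging over them shows that $Z$ is a Markov chain of order $d$, in which $x_0,\dots,x_{d-1}$ are followed by $x_d$ with density
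	\[
		K(x_0,\dots,x_d)=1+\Big(1-\frac1N\Big)\frac{(\chi(x_0)-\omega)(\chi(x_d)-\omega)}{\omega(1-\omega)}\prod_{r=1}^{d-1}\chi(x_r).
	\]
	This function integrates to $1$ in $x_0$ as well as in $x_d$, so the uniform law on $[0,1]^d$ is invariant. It is the only invariant law, since $K\ge1/N$, which proves the formula for $p_\nu$. From $\int_0^1|\chi-\omega|\le2\omega$ and $\int_0^1|\chi'|\le2$, each partial derivative of $K$ has $L^1$-norm at most $16\omega^{d-1}$. The variable $x_m$ occurs in at most $d+1$ factors of $p_\nu$. If one of them is differentiated, all other factors can be integrated out, starting from the two ends. This gives the first claim.

	For the second claim, say that $H$ and $H^*$ have \textit{met} by time $h$, if $H_0=H_0^*$, or if $H_i=H_i^*=0$ for some $1\le i\le h$. In this case, they agree from time $h$ on. Suppose that
	\begin{itemize}
		\item $\tau_i=\tau_i^*=\tau_{-1}$ for $0\le i\le m_0$,
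		\item $H_i=(\xi_i,\dots,\xi_i)$ and $H_i^*=(\xi_i^*,\dots,\xi_i^*)$ for $0\le i\le m_0$, and
		\item $a_j=0$ for some $1\le j\le m_0$.
	\end{itemize}
	If $\tau_{-1}=1$, then $\xi_0=\xi_0^*=1$. If $\tau_{-1}=0$, then $\xi_j=\xi_j^*=0$, because \eqref{eq:binary} can copy the value $1$ only if $\tau_{j-1}=1$. In both cases, the sequences have met by time $m_0$. By \eqref{eq:switch} and the choice of $\chi$, the probability that one of the three conditions fails is at most
	\[
		4(m_0+1)\frac{\omega^d}{N}+2(m_0+1)\frac{\omega^d}{N}+\omega^{m_0}\le(6m_0+7)\frac{\omega^d}{N}.
	\]
	Resets after time $m_0$ are independent of this event and also force a meeting. Hence, for $h\ge m_0$,
	\[
		\pr(H_h\ne H_h^*)\le(6m_0+7)\frac{\omega^d}{N}\Big(1-\frac1{2N}\Big)^{h-m_0},
	\]
	and the second claim follows by summation.

	Finally, both products in the third claim have mean $\omega^d$. On the event $H_i=(1,\dots,1)$, the conditional mean of $\chi(Z_i)$ is $\int_0^1\chi^{d+2}/\int_0^1\chi^{d+1}$, which tends to $1$ with growing order of $\chi$. By \eqref{eq:agree}, the lower limit of the covariance is at least
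	\[
		\pr(\tau_0=\tau_{N+d-1}=1)-\omega^{2d}\ge\omega^d\Big(1-\frac1N\Big)^{2N}-\omega^{2d}\ge\frac{\omega^d}{16}-\frac{\omega^d}{64}.
	\]
	Thus the third claim holds, if the order is sufficiently large.
\end{proof}

%% ====================
\section{Proof of Theorem \ref{thm:upper}} \label{sec:upper}
%% ====================

Fix $n$, and write $X_i=X_{i,n}$ for $1\le i\le n$. To avoid boundary cases, let $X_i$, for all other $i\in\Z$, be centered normal variables with variance $D^{-2}$, independent of each other and of the innovations. The extended sequence is a Markov chain of order $d$, and inherits either part of Assumption \ref{assump:density}. Let $\Gc_j=\sigma(X_i:i\le j)$ and $Y_i=(X_i,\dots,X_{i+d-1})$. Denote the law of $Y_i$ by $P_i$, and its conditional law given $\Gc_j$ by $Q_{j,i}$. By the Markov property, the $\beta$-mixing coefficients of the extended sequence are
\begin{equation*}
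	\bar\beta(k)=\sup_{j\in\Z}\ex\big[\dtv(Q_{j,j+k},P_{j+k})\big].
\end{equation*}
They are non-increasing, and it suffices to bound them uniformly in $n$.

We use the same coupling as \cite{heinrichs2026}, see also \cite{dedecker2005}. For $i=j+k$, let $\tilde Y_i$ be obtained from $Y_i$ by replacing $\eps_l$ with $\eps_l^*$ for all $l\le j$. Then $\tilde Y_i$ has law $P_i$ and is independent of $\Gc_j$. Replacing one innovation at a time gives
\begin{equation}\label{eq:coupling}
	\ex|Y_i-\tilde Y_i|\le d\,\Theta_k.
\end{equation}
The successive replacements converge in $L^1$, because an integrable function of the innovations can be approximated in $L^1$ by functions of finitely many of them.

Let $t_i(z,\cdot)$ denote the conditional density of $Y_i$ given $Y_{i-d}=z$. Then $t_i(Y_{i-d},\cdot)$ is also the conditional density given $\Gc_{i-1}$. Since $(Y_{i-d},Y_i)$ has a $D$-regular density, Fubini's theorem yields
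\begin{equation}\label{eq:meanvar}
	\ex\big[V\big(t_i(Y_{i-d},\cdot)\big)\big]\le dD.
\end{equation}
The densities of $P_i$ and $Q_{j,i}$ are
\[
	p=\int t_i(z,\cdot)\,P_{i-d}(\mathrm dz)\quad\text{and}\quad q=\int t_i(z,\cdot)\,Q_{j,i-d}(\mathrm dz),
\]
and $\ex[W_1(p,q)]\le d\Theta_k$ by \eqref{eq:coupling}. By Proposition \ref{prop:hll} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:basic}
	\big(\ex[\dtv(Q_{j,i},P_i)]\big)^2\le C\,\Theta_k\,\ex[V(p-q)].
\end{equation}

\medskip\noindent\textit{Part (a).} By \eqref{eq:meanvar}, $\ex[V(p-q)]\le2dD$, and the claim follows from \eqref{eq:basic}.

\medskip\noindent\textit{Part (b).} We split the gap between past and future into three pieces. Let $Y^{(r)}=Y_{i+r(k+d-1)}$ for $r=0,\dots,3$, so that neighboring blocks are at distance $k$. By the Markov property, $\bar\beta(3k+2d-2)$ is the supremum over $i$ of the coefficients $\beta(\sigma(Y^{(0)}),\sigma(Y^{(3)}))$. Define the random signed measures
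\[
	\Lambda_1=\pr(Y^{(0)}\in\cdot\,|Y^{(1)})-\pr(Y^{(0)}\in\cdot),\qquad
	\Lambda_2=\pr(Y^{(3)}\in\cdot\,|Y^{(2)})-\pr(Y^{(3)}\in\cdot),
\]
and let $\psi_r=\sup_E|\Lambda_r(E)|$. Then $\psi_r$ is a function of $Y^{(r)}$ with values in $[0,1]$ and $\ex[\psi_r]\le\bar\beta(k)$. Given the two inner blocks, the outer blocks are independent, and the law of each depends only on its neighbor. As $\ex[\Lambda_r]=0$, the joint law of $(Y^{(0)},Y^{(3)})$ differs from the product law by $\ex[\Lambda_1\otimes\Lambda_2]$. Consequently,
\begin{equation}\label{eq:split}
	\beta\big(\sigma(Y^{(0)}),\sigma(Y^{(3)})\big)\le2\,\ex[\psi_1\psi_2].
\end{equation}

Let $p$ be the density of $Y^{(2)}$, let $u$ be the density of the measure $\ex[\psi_1;Y^{(2)}\in\cdot\,]$, and let $\eta=\ex[\psi_1]$. Then $0\le u\le p$ and $\int u=\eta$. If $Y^{(2)}=Y_l$, we have $u=\ex[\psi_1t_l(Y_{l-d},\cdot)]$, so that $V(u)$ and $V(p)$ are at most $dD$ by \eqref{eq:meanvar}. Since $\psi_1$ is $\Gc_{l-k}$-measurable, the measure $\ex[\psi_1;(Y_l,\tilde Y_l)\in\cdot\,]$ has marginal densities $u$ and $\eta p$. Thus $W_1(u,\eta p)\le d\Theta_k$ by \eqref{eq:coupling}. By the Cauchy--Schwarz inequality and Proposition \ref{prop:small},
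\[
	\big(\ex[\psi_1\psi_2]\big)^2\le\ex[\psi_2^2]\int\frac{u^2}{p}\le\bar\beta(k)\Big(2\eta^2+C\eta^{1/(2d)}\sqrt{D\Theta_k}\Big).
\]
Together with \eqref{eq:split}, this shows that, for $k\ge2d$,
\begin{equation}\label{eq:recursion}
	\bar\beta(4k)^2\le8\bar\beta(k)^3+C\,\bar\beta(k)^{1+1/(2d)}\sqrt{D\Theta_k}.
\end{equation}

Now let $\gamma=d/(2d-1)$ and $x_k=k^{b\gamma}\bar\beta(k)$. Because $\gamma(1+\frac1{2d})+\frac12=2\gamma$, \eqref{eq:recursion} implies
\[
	x_{4k}^2\le8\cdot16^{b\gamma}\bar\beta(k)\,x_k^2+C'x_k^{1+1/(2d)}.
\]
By part (a), the first term is at most $x_k^2/4$ for all $k\ge k_0$, with some $k_0\ge2d$. By Young's inequality, the second is at most $x_k^2/4+C''$. Here, $k_0$, $C'$ and $C''$ depend only on $A$, $b$, $d$ and $D$. Hence $x_{4k}^2\le x_k^2/2+C''$, and $x_k^2\le\max\{k_0^{2b\gamma},2C''\}$ along the sequence $k=4^mk_0$. The claim follows from the monotonicity of $\bar\beta$.

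\medskip\noindent\textit{Part (c).} In this case, $V(t_i(z,\cdot))\le dD$ for $P_{i-d}$-almost all $z$, so that $V(p-q)\le2dD\,\dtv(Q_{j,i-d},P_{i-d})$ almost surely. By \eqref{eq:basic},
\[
	\bar\beta(k)^2\le CD\,\Theta_k\,\bar\beta(k-d)\quad\text{for }k>d.
\]
Let $C'=R^d\max\{CD,1/\theta_1\}$. For $k\le d$, we have $\bar\beta(k)\le1\le C'\theta_k$. If $k>d$ and $\bar\beta(k-d)\le C'\theta_{k-d}$, then $\bar\beta(k)^2\le CDR^dC'\theta_k^2\le(C'\theta_k)^2$, which completes the induction. \qed

%% ====================
\section{Proof of Theorem \ref{thm:lower}} \label{sec:lower}
%% ====================

Subtracting the mean affects none of the other properties, so we ignore the centering. In parts (a) and (c), we use chains of renewal type, which go back to \cite{davydov1973} as examples for mixing rates. Part (b) borrows the idea of Riesz products \citep[Chapter V]{zygmund1959}.

\medskip\noindent\textit{Part (a).} Let $\lambda=\rho/r$, so that $r<\lambda<1$. Let $c_i$ be Bernoulli variables with mean $r$, and let $U_i$ have a smooth density $\varphi$ with compact support in $(\lambda,1)$. Denote by $T_i=\min\{l\ge0:c_{i-l}=0\}$ the length of the current run of ones, and set $X_i=\lambda^{T_i}U_i$. Since $X_i$ determines $T_i$, this is a Markov chain. Given $(T_i)_{i\in\Z}$, the observations are independent, so that all marginal densities are $D$-regular with
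\[
	D=\|\varphi'\|_1\,\ex[\lambda^{-T_0}]=\|\varphi'\|_1(1-r)\sum_{l\ge0}(r/\lambda)^l<\infty.
\]
For $h\ge1$, $X_h\ne X_h^*$ requires $c_1=\dots=c_h=1$, and then both values lie in $(0,\lambda^h)$. Hence $\delta_1(G,h)\le r^h\lambda^h=\rho^h$. Finally, $T_k=k$ implies $T_0=0$, so that
\[
	\alpha(k)\ge\pr(T_k=k)\big(1-\pr(T_0=0)\big)=(1-r)r^{k+1}.
\]

\medskip\noindent\textit{Part (b).} Let $m_0=d+\lceil(2d-1)/b\rceil$. For each $s\in\N$, we apply Proposition \ref{prop:trap} with parameters $N_s$ and $\omega_s$ and independent innovations, and denote the resulting objects by $\chi_s$, $g^{(s)}_z$, $H^{(s)}$ and $p^{(s)}_\nu$. For integers $M_s$, $S\ge0$ and a sequence $z=(z_s)_{s\in\N}$ in $\{0,1\}^{d+1}$, define
\begin{align*}
	f_{S,z}(x)&=(1-\cos2\pi x)\prod_{s=1}^Sg^{(s)}_{z_s}(M_sx), && x\in[0,1],\\
	P_{S,\nu}(x)&=\prod_{i=1}^\nu(1-\cos2\pi x_i)\prod_{s=1}^Sp_\nu^{(s)}(M_sx), && x\in[0,1]^\nu.
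\end{align*}

The parameters are chosen recursively. Once the levels below $s$ are fixed, let $L_s\ge1$ bound the $C^1$-norms of $P_{s-1,2d+1}$ and of the finitely many functions $f_{s-1,z}$. Here, the $C^1$-norm is the sum of the supremum norms of a function and its first partial derivatives. Set
\[
	\lambda_s=\frac{2^{-s}}{L_s},\qquad\omega_s=\big(\lambda_s^2N_s^{-b}\big)^{1/(2d-1)},\qquad M_s=\big\lceil\lambda_s\omega_s^{1-d}\big\rceil.
\]
Then $\omega_s^{m_0}\le\omega_s^d/N_s$. As $N_s\to\infty$, we have $\omega_s\to0$ and $M_s\to\infty$, while $\lambda_s$ stays fixed. Starting from $N_0=d$ and $L_0=M_0=1$, we can thus take $N_s>N_{s-1}$ so large that $\omega_s\le1/64$ and
\begin{equation}\label{eq:choice}
	M_s>1+(d+2)\sum_{t=1}^{s-1}M_t\deg\chi_t,\qquad
	\frac{L_s}{M_s}\le\frac{L_{s-1}}{2M_{s-1}},\qquad
	e_{N_s}\le\frac{\lambda_s^{2d/(2d-1)}}{32}.
\end{equation}
The definitions of $\omega_s$ and $M_s$ give
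\begin{equation}\label{eq:costs}
	L_sM_s\omega_s^{d-1}\le2^{1-s}\qquad\text{and}\qquad\frac{L_s}{M_s}\,\omega_s^d\le2^{-s}N_s^{-b}.
\end{equation}

For trigonometric polynomials $u$ and $v$, and an integer $M>\deg u$,
\begin{equation}\label{eq:riesz}
	\int_0^1u(x)v(Mx)\diff x=\int_0^1u(x)\diff x\int_0^1v(x)\diff x.
\end{equation}
By the first condition in \eqref{eq:choice}, each $f_{S,z}$ is therefore a probability density. Let $F_{S,z}$ be its distribution function. The primitive of $g^{(S)}_{z_S}(M_Sx)-1$ that vanishes at zero is bounded by $1/M_S$, so that integration by parts gives $\|F_{S,z}-F_{S-1,z}\|_\infty\le L_S/M_S$. By the second condition in \eqref{eq:choice}, $F_{S,z}$ converges to a distribution function $F_z$, and
\begin{equation}\label{eq:cdf}
	\|F_z-F_{s-1,z}\|_\infty\le\frac{2L_s}{M_s}\quad\text{for all }s\in\N.
\end{equation}
With $\mathbf H_i=(H_i^{(s)})_{s\in\N}$ and further uniform innovations $U_i$, we define
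\[
	X_i=F_{\mathbf H_i}^{-1}(U_i)\qquad\text{and}\qquad X_i^{(S)}=F_{S,\mathbf H_i}^{-1}(U_i).
\]
Then $X_i=G(\Fc_i)$ is stationary with values in $[0,1]$. The $L^1$-distance of two quantile functions equals that of the distribution functions, so that $X_i^{(S)}\to X_i$ in $L^1$.

We first bound the physical dependence measure. If $z$ and $z'$ agree at all levels below $s$, then $\|F_z-F_{z'}\|_\infty\le4L_s/M_s$ by \eqref{eq:cdf}. Hence, for $h\ge1$,
\[
	\delta_1(G,h)\le4\sum_{s=1}^\infty\frac{L_s}{M_s}\,\pr\big(H_h^{(s)}\ne H_h^{(s)*}\big).
\]
By the second claim of Proposition \ref{prop:trap} and \eqref{eq:costs}, for $k\ge m_0$,
\[
	\Theta_k\le4C_0\sum_{s=1}^\infty2^{-s}N_s^{-b}e^{-k/(2N_s)}\le4C_0\,k^{-b}\sup_{x>0}x^be^{-x/2}.
\]

Next, we identify the law of $X$. As the levels are independent, the density of $(X_1^{(S)},\dots,X_\nu^{(S)})$ is $\ex[\prod_if_{S,\mathbf H_i}(x_i)]=P_{S,\nu}(x)$. By the first claim of Proposition \ref{prop:trap} and the Poincar\'e inequality, the function $p^{(S)}_{2d+1}(M_Sx)-1$ has $W^{1,1}$-norm at most $CM_S\omega_S^{d-1}$ on the unit cube. By \eqref{eq:costs},
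\[
	\|P_{S,2d+1}-P_{S-1,2d+1}\|_{W^{1,1}}\le CL_SM_S\omega_S^{d-1}\le C2^{1-S}.
\]
These densities vanish on the boundary of the cube. Extended by zero, they converge in $W^{1,1}(\R^{2d+1})$, and the limit is a $D$-regular density of $(X_1,\dots,X_{2d+1})$, for some $D<\infty$.

To verify the Markov property, note that $P_{S,d}=P_{0,d}$ for all $S$, and that
\[
	P_{S,\nu}(x)=P_{0,d}(x_1,\dots,x_d)\prod_{i=d+1}^\nu K_S(x_{i-d},\dots,x_i),
\]
where $K_S(x_0,\dots,x_d)=P_{S,d+1}(x_0,\dots,x_d)/P_{0,d}(x_0,\dots,x_{d-1})$. The increments of $P_{S,d+1}$ are summable in $L^1$, so that $K_S$ converges almost everywhere to a transition density $K_\infty$. By Scheff\'e's lemma, $P_{S,\nu}$ converges in $L^1$ to the same product with $K_\infty$ in place of $K_S$. Thus $X$ is a Markov chain of order $d$. In particular, for any $m\le\nu$, the density of $(X_1,\dots,X_\nu)$ is the density of the coordinates at distance at most $d$ from $m$, multiplied by a conditional density of the remaining coordinates that does not involve $x_m$. It is therefore $D$-regular for every $\nu$.

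Finally, for $S\ge s$, repeated use of \eqref{eq:riesz} shows that
\[
	\int_0^1\chi_s(M_sx)f_{S,z}(x)\diff x=\int_0^1\chi_s(x)g^{(s)}_{z_s}(x)\diff x.
\]
Letting $S\to\infty$, we see that the conditional mean of $\chi_s(M_sX_i)$ given $(\mathbf H_j)_{j\in\Z}$ equals that of $\chi_s(Z_i)$, where $Z$ is the chain from Proposition \ref{prop:trap} at level $s$. By conditional independence, products over distinct times have the same expectations as well. The third claim of the proposition and \eqref{eq:choice} yield
\[
	\alpha(N_s)\ge\cov\Big(\prod_{i=1-d}^0\chi_s(M_sX_i),\prod_{i=N_s}^{N_s+d-1}\chi_s(M_sX_i)\Big)\ge\frac{\omega_s^d}{32}\ge e_{N_s}N_s^{-bd/(2d-1)}
\]
for every $s\in\N$.

\medskip\noindent\textit{Part (c).} Choose integers $2\le N_1<N_2<\dots$ with $e_{N_s}\le4^{-s}/8$, and let $\omega_s=4^{-s}N_s^{-b}$. Let $\xi^{(s)}$, $s\in\N$, be independent stationary solutions of \eqref{eq:binary} with $d=1$ and parameters $N_s$ and $\omega_s$. For further innovations $U_i$ with a smooth density $\varphi$ of compact support in $(0,1)$, set
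\[
	X_i=U_i+\sum_{s=1}^\infty2^s\xi_i^{(s)}.
\]
The sum is integrable, and $X_i$ determines all $\xi_i^{(s)}$, so that $X$ is a Markov chain. The marginal and conditional densities are mixtures of products of translates of $\varphi$, hence $\|\varphi'\|_1$-regular. As in \eqref{eq:switch}, $\pr(\xi_0^{(s)}\ne\xi_{-1}^{(s)})\le2\omega_s/N_s$, which gives
\[
	\pr\big(\xi_h^{(s)}\ne\xi_h^{(s)*}\big)\le\frac{4\omega_s}{N_s}\Big(1-\frac1{N_s}\Big)^h.
\]
It follows that $\Theta_k\le4\sum_s2^{-s}N_s^{-b}e^{-k/N_s}=O(k^{-b})$, whereas
\[
	\alpha(N_s)\ge\cov\big(\xi_0^{(s)},\xi_{N_s}^{(s)}\big)=\omega_s(1-\omega_s)\Big(1-\frac1{N_s}\Big)^{N_s}\ge\frac{\omega_s}{8}\ge e_{N_s}N_s^{-b}.
\]

For the uniform statement in Remark \ref{rem:uniform}, keep only the level $s=1$ with $N_1=k$. That is, take $X^{(1)}$ from part (b) if $d\ge2$, and $U_i+2\xi_i^{(1)}$ from part (c) if $d=1$. Since $L_1$ depends only on $d$, the constants in the above estimates do not depend on $k$. \qed

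\end{document}
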